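# How Deep Is the Center of the Affine-Invariant IRW Depth? Sharp Bounds, Breakdown and Optimal Whitening

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated rank-weighted (IRW) depth and its affine-invariant version (AI-IRW) average univariate halfspace depths over random directions. Their maximum is well understood under symmetry. This paper determines how large it must be for an arbitrary distribution on $\mathbb R^d$. For the halfspace depth the answer is $1/(d+1)$. We prove that for the IRW and AI-IRW depths it is exactly $1/3$ in every dimension $d\ge2$, and that the spatial median, computed after whitening in the second case, always reaches this level. The proof rests on a sharp inequality on the sphere: the mean angle between two independent copies of a centered random unit vector is at least $80^\circ$. We then show that the worst-case breakdown point of the IRW median is exactly $1/3$. Finally, we compare all the scatter matrices that make the IRW depth affine-invariant. The covariance matrix guarantees the least depth. The best guarantee is $1/2-(\kappa+o(1))/\sqrt d$, with $\kappa=\sqrt{2\pi-4}/(2\pi)$, and the Hettmansperger–Randles scatter achieves it.

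## 1. Introduction

A statistical depth orders the points of $\mathbb R^d$ from the center of a distribution outwards, and its maximizers serve as multivariate medians. The maximal value measures how well such a median splits the data, and governs how much contamination it can resist. For the halfspace depth of Tukey (1975), the centerpoint theorem of Rado (1946) states that this value is at least $1/(d+1)$. That constant cannot be improved, and it is also the worst-case breakdown point of the Tukey median (Donoho & Gasko, 1992).

Following Cuevas & Fraiman (2009), Ramsay et al. (2019) replaced the least favorable direction in Tukey's definition by a random one, which gives the IRW depth. Staerman et al. (2021) obtained the affine-invariant AI-IRW depth by first whitening the data with the covariance matrix. They identify its maximizer for halfspace symmetric distributions, and observe numerically that its robustness is limited both by the scatter estimator and by the IRW depth itself. This suggests a question that does not seem to have been asked: *without any symmetry, how deep is the deepest point, and how does the answer depend on the whitening matrix?*

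We show that the answer is $1/3$ in all dimensions $d\geq 2$, with or without covariance whitening. Thus a uniformly random hyperplane through the spatial median leaves, on average, at least a third of the mass on its lighter side. With a better whitening, the guaranteed depth tends to $1/2$ as the dimension grows, and we find the optimal rate and its constant.

Section 2 fixes the definitions and recalls the bounds already available. Section 3 states the centerpoint theorem and the spherical inequality behind it. Breakdown is studied in Section 4 and the choice of the whitening in Section 5. Section 6 concludes. The proofs of the theorems are given in the Appendix.

## 2. Background and Motivations

Throughout, $d\ge2$, $X$ has distribution $P$ on $\mathbb R^d$, $P_u$ is the law of $\langle u,X\rangle$, and $U$ is uniform on the unit sphere $\mathbb S^{d-1}$. We write $\angle(v,w)\in[0,\pi]$ for the angle between two nonzero vectors and $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$. The class of compactly supported distributions with a bounded density is denoted by $\mathcal C_d$. The univariate halfspace depth is
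$$D_{\mathrm H,1}(t,P_1)=\min\{P_1((-\infty,t]),\,P_1([t,\infty))\}.$$

**Definition 2.1.** For a positive definite matrix $\Gamma$, let $V=\Gamma^{-1/2}U/\|\Gamma^{-1/2}U\|$ and
$$D_\Gamma(x,P)=\mathbb E\big[D_{\mathrm H,1}(\langle V,x\rangle,P_V)\big].$$
The IRW depth is $D_I$. The AI-IRW depth is $D_\Sigma$, where $\Sigma$ is the covariance matrix of $P$.

Equivalently,
$$D_\Gamma(x,P_X)=D_I(\Gamma^{-1/2}x,P_{\Gamma^{-1/2}X}).\tag{1}$$

**Remark 2.2 (Atoms).** We take both half-lines closed, as is usual in centerpoint theorems. Staerman et al. (2021) take one of them open, in which case a Dirac mass has depth zero everywhere. The two versions of $D_\Gamma(x,P)$ differ by at most $P\{x\}$. They agree for atomless distributions, and within $1/n$ for a sample of $n$ distinct points.

Two lower bounds on the maximal depth are immediate. The function $D_\Gamma$ dominates the halfspace depth, so its maximum is at least $1/(d+1)$. The probability integral transform gives $\mathbb E[D_\Gamma(X,P)]\ge1/4$, so it is also at least $1/4$. As we shall see, neither bound is sharp when $d\ge3$.

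Our candidate center is a **$\Gamma$-spatial median**, that is, a minimizer of the convex function
$$x\mapsto\mathbb E\big[\|\Gamma^{-1/2}(X-x)\|-\|\Gamma^{-1/2}X\|\big].$$
One always exists (Kemperman, 1987). Put
$$\theta_{x,\Gamma}=\frac{\Gamma^{-1/2}(X-x)}{\|\Gamma^{-1/2}(X-x)\|},\qquad \rho_\Gamma(x)=\big(\|\mathbb E\,\theta_{x,\Gamma}\|-P\{x\}\big)_+,$$
with $\theta_{x,\Gamma}=0$ when $X=x$. By the first-order condition, the $\Gamma$-spatial medians are the zeros of $\rho_\Gamma$. The quantity $1-\rho_I$ is the spatial depth of Vardi & Zhang (2000).

## 3. The Deepest Point - A Sharp Dimension-Free Bound

**Theorem 3.1.** *The following assertions hold for every $d\ge2$.*

*(i) For every distribution $P$, every positive definite $\Gamma$ and every $x\in\mathbb R^d$,*
$$D_\Gamma(x,P)\ge\frac{1-2\rho_\Gamma(x)}3 .$$
*In particular, every $\Gamma$-spatial median has depth at least $1/3$.*

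*(ii) For every $\eta>0$ there is $P\in\mathcal C_d$, with covariance proportional to $I$, whose IRW and AI-IRW depths are everywhere at most $1/3+\eta$.*

Assertion (i) makes no assumption on $P$, so it applies to an empirical distribution and any positive definite scatter estimate. It also shows that an approximate solution of a convex problem, in the sense that $\rho_\Gamma$ is small, nearly achieves the guarantee. Assertion (ii) shows that no other choice of center guarantees more. The main ingredient is the following inequality.

**Theorem 3.2.** *Let $\theta,\theta'$ be independent with the same law $\mu$ on $\mathbb S^{d-1}$. If $\mathbb E\theta=0$, then*
$$\mathbb E\,\angle(\theta,\theta')\ge\frac{4\pi}9 .$$
*Equality holds if and only if $\mu$ is uniform on the vertices of an equilateral triangle inscribed in a great circle.*

**On the proof.** Let $t=\langle\theta,\theta'\rangle$, so that $\mathbb Et=0$. This information alone is not enough. The best bound it yields comes from the inequality $\arccos t\ge 0.878\,\pi(1-t)/2$ of Goemans & Williamson (1995), and is about $79.07^\circ$. In our argument it would give a depth of $0.325$. To reach the sharp constant we introduce a third copy of $\theta$. Positivity of the Gram determinant and Schur's inequality then give $\mathbb E[(1+2t)(1-t^2)]\ge0$, which allows a cubic minorant of $\arccos$.

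**On the integrated dual depth.** The depth of Cuevas & Fraiman (2009) averages $F_u(1-F_u)$, where $F_u=P_u((-\infty,\langle u,x\rangle])$. For uniform directions and atomless $P$, it equals $(1-\mathbb Ef_{x,P}^2)/4$ in the notation of Appendix A. By (5) below, it is at least $2/9$ at a spatial median. Theorem 3.1(ii) and the Cauchy–Schwarz inequality show that $2/9$ is the sharp constant for its maximum.

**Remark 3.3 (Related work).** The identity linking the mean angle to the imbalance of hemispheres is the Stolarsky principle of Bilyk et al. (2018). They use it to study the *largest* mean angle, which is $\pi/2$. Theorem 3.2 concerns the opposite extreme, under a centering constraint. The idea of improving two-point bounds on the sphere by positivity conditions on triples comes from Bachoc & Vallentin (2008) and Cohn & Woo (2012). For $d=2$, the existence of some point of depth $1/3$ already follows from Rado's theorem.

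## 4. Robustness Analysis - Breakdown Bounds

An *IRW median* of $Q$ is a maximizer of $D_I(\cdot,Q)$; one exists by Lemma A.1. The breakdown point $\varepsilon^*(P)$ is the infimum of those $\varepsilon$ for which the IRW medians of the distributions $Q$ with $\mathrm{TV}(P,Q)\le\varepsilon$ form an unbounded set.

**Theorem 4.1.** *The following assertions hold for every $d\ge2$.*

*(i) Suppose that $\mathbb P(\|X-z\|>R)\le\delta$, that $\mathrm{TV}(P,Q)\le\varepsilon$, and that $\varepsilon+\delta<1/3$. Let $\Gamma$ be positive definite with condition number at most $K$. Then every maximizer $m$ of $D_\Gamma(\cdot,Q)$ satisfies*
$$\|m-z\|\le\frac{\sqrt K\,R}{2\,(1/3-\varepsilon-\delta)} .$$

*(ii) We have $\varepsilon^*(P)\ge1/3$ for every $P$, and $\inf_{P\in\mathcal C_d}\varepsilon^*(P)=1/3$. Both statements remain true if only mixtures $Q=(1-\varepsilon)P+\varepsilon Q'$ are allowed.*

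**Comparison with earlier bounds.** The passage from maximal depth to breakdown is the argument of Donoho & Gasko (1992). The breakdown of the IRW median is considered in Ramsay et al. (2019), but to our knowledge its exact worst-case value was not known. For $d\ge3$, the Tukey median has worst-case breakdown point $1/4$ under total variation corruption even when $P$ is assumed symmetric (Zhu et al., 2020). The IRW median achieves $1/3$ with no such assumption.

**On the MCD version.** Replacing $k$ of $n$ observations moves the empirical distribution by at most $k/n$ in total variation. Consider a sample in general position and the Minimum Covariance Determinant (MCD) estimator with subset size $\lfloor(n+d+1)/2\rfloor$. Its eigenvalues stay bounded away from $0$ and $\infty$ as long as $k<\lfloor(n-d+1)/2\rfloor$ (Rousseeuw, 1985). By (i), when $n\ge3d$, the deepest points of the MCD-based AI-IRW depth of Staerman et al. (2021) remain bounded under the replacement of any $k<n/3$ observations.

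**On the covariance version.** Some control of $\Gamma$ is necessary. Take any $\varepsilon\in(0,1)$, let $P=\mathcal N(0,I)$, and set
$$Q_L=(1-\varepsilon)P+\tfrac\varepsilon2\,\delta_{Le_1}+\tfrac\varepsilon4\,(\delta_{L^2e_1}+\delta_{-L^2e_1}).$$
The covariance of $Q_L$ is diagonal, with first entry of order $L^4$ and other entries $1-\varepsilon$. Hence $\langle V,Le_1\rangle\to0$ almost surely as $L\to\infty$, and the AI-IRW depth of $Le_1$ tends to $(1-\varepsilon)/2+3\varepsilon/4>1/2$. A point that is not an atom has depth at most $1/2$, so all the deepest points escape to infinity. This example uses the convention of Remark 2.2.

## 5. Choice of the Whitening - Optimal Guarantees

A *scatter rule* $S$ assigns a positive definite matrix to each $P\in\mathcal C_d$, in such a way that $S(P_{BX+b})$ is a positive multiple of $BS(P_X)B^\top$ for all invertible $B$ and all $b$. Every scatter rule makes $D_{S(P)}(x,P)$ affine-invariant. Its *guaranteed depth* is
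$$\alpha_d(S)=\inf_{P\in\mathcal C_d}\ \max_{x\in\mathbb R^d}D_{S(P)}(x,P).$$
By Theorem 3.1, $\alpha_d(S)\ge1/3$ for every rule, with equality for the covariance.

Following Hettmansperger & Randles (2002), call $(m,\Gamma)$ an *HR pair* of $P$ if $P\{m\}=0$ and
$$\mathbb E\,\theta_{m,\Gamma}=0,\qquad\mathbb E\big[\theta_{m,\Gamma}\theta_{m,\Gamma}^\top\big]=I/d.\tag{2}$$
An *HR rule* is a scatter rule that always returns the matrix of an HR pair. Such rules exist (Lemma A.7), and we do not need HR pairs to be unique. Set
$$\kappa=\frac12\sqrt{\frac2\pi\Big(1-\frac2\pi\Big)}=0.2404\ldots$$

**Theorem 5.1.** *The following assertions hold, where the terms $o(1)$ depend only on $d$ and vanish as $d\to\infty$.*

*(i) Every HR pair $(m,\Gamma)$ of every distribution $P$ satisfies*
$$D_\Gamma(m,P)\ge\frac12-\frac12\sqrt{\frac{1-2/\pi}{d+1}}\qquad\text{and}\qquad D_\Gamma(m,P)\ge\frac12-\frac{\kappa+o(1)}{\sqrt d}.$$

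*(ii) Every scatter rule satisfies $\alpha_d(S)\le\frac12-\frac{\kappa-o(1)}{\sqrt d}$.*

*Consequently $\sup_S\alpha_d(S)=\frac12-\frac{\kappa+o(1)}{\sqrt d}$, and HR rules are asymptotically optimal.*

**On low dimensions.** The first bound in (i) exceeds $1/3$ for every $d\ge3$. HR rules therefore improve strictly on the covariance from dimension three on.

**Remark 5.2 (Related work).** The second equation in (2) defines the scatter of Tyler (1987), and is also known as radial isotropic position. Cherapanamjeri (2024) and Dutta & Dutta (2026) use this position to compute approximate centerpoints, whose halfspace depth is of order $1/d$. Those results concern the least favorable direction, whereas Theorem 5.1 concerns the average one. The interpolation argument for the first bound in (i) is standard in the study of spherical designs (Cohn & Kumar, 2007).

## 6. Conclusion

Averaging over directions removes the dimension from the centerpoint theorem. The sharp constant is $1/3$ for both the IRW and AI-IRW depths, and it is also the worst-case breakdown point of the IRW median. Among affine-invariant versions, covariance whitening gives the smallest guaranteed depth, and HR whitening gives asymptotically the largest. The exact value of $\sup_S\alpha_d(S)$ for a fixed $d\ge3$ is left open.

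---

# Appendix

Appendix A collects auxiliary lemmas. Appendix B proves the four theorems.

## A. Preliminary Results

### A.1. Sign Representation of the Depth

Let $s_v(u)=\operatorname{sign}\langle u,v\rangle$, with $\operatorname{sign}0=0$. For a distribution $P$ on $\mathbb R^d$ and a distribution $\mu$ on the sphere, put
$$f_{x,P}=\int s_{z-x}\,P(dz),\qquad f_\mu=\int s_v\,\mu(dv).$$
We view these functions as random variables by evaluating them at $U$ or, equivalently, at a standard Gaussian vector $G$. Projecting onto a plane containing $v,w\ne0$ gives the classical formula
$$\mathbb P(s_v\ne s_w)=\angle(v,w)/\pi.\tag{3}$$
By Fubini's theorem, if $\theta,\theta'$ are independent with law $\mu$, then
$$\mathbb Ef_\mu^2=1-\frac2\pi\,\mathbb E\,\angle(\theta,\theta')=\frac2\pi\,\mathbb E\arcsin\langle\theta,\theta'\rangle.\tag{4}$$

**Lemma A.1.**

*(a) $D_I(x,P)=\frac12\big(1+P\{x\}-\mathbb E|f_{x,P}|\big)$.*

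*(b) $|D_\Gamma(x,P)-D_\Gamma(x,Q)|\le\mathrm{TV}(P,Q)$.*

*(c) If $\mathbb P(\|X-z\|>R)\le\delta$, if $\Gamma$ has condition number at most $K$, and if $\|x-z\|>\sqrt KR$, then*
$$D_\Gamma(x,P)\le\delta+\frac{\sqrt KR}{2\|x-z\|}.$$

*(d) $D_\Gamma(\cdot,P)$ attains its maximum.*

*Proof.* (a) By Fubini's theorem, for almost every $u$ the hyperplane through $x$ with normal $u$ has mass $P\{x\}$. The two closed halfspaces that it bounds then have masses $(1+P\{x\}\pm f_{x,P}(u))/2$.

(b) The masses that $P$ and $Q$ give to any halfspace differ by at most $\mathrm{TV}(P,Q)$.

(c) First let $\Gamma=I$. For almost every $u$, exactly one of the two halfspaces excludes $z$, and we bound the univariate depth by its mass. By (3), a point $y$ with $\|y-z\|\le R$ belongs to this halfspace with probability
$$\frac{\angle(y-x,z-x)}\pi\le\frac1\pi\arcsin\frac R{\|x-z\|}\le\frac R{2\|x-z\|}.$$
Integrating over $y$ proves the claim. The general case follows from (1), since whitening multiplies the ratio $R/\|x-z\|$ by at most $\sqrt K$.

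(d) The function $D_{\mathrm H,1}(\cdot,P_1)$ is upper semicontinuous, hence so is $D_\Gamma(\cdot,P)$ by Fatou's lemma. It is nonnegative, and vanishes at infinity by (c). ∎

### A.2. Two Inequalities

**Lemma A.2.** *Let $\theta,\theta'$ be i.i.d. centered unit vectors and $t=\langle\theta,\theta'\rangle$. Then $\mathbb E[(1+2t)(1-t^2)]\ge0$.*

*Proof.* Take three independent copies and set $a=\langle\theta_2,\theta_3\rangle$, $b=\langle\theta_1,\theta_3\rangle$, $c=\langle\theta_1,\theta_2\rangle$. Let $m_k=\mathbb Et^k$ and $\tau=\mathbb E[abc]$. Integrating first in $\theta_1$ shows that $\mathbb E[a^kb]=0$ for all $k\ge0$. The same holds for any two distinct letters among $a,b,c$.

The Gram determinant $1-a^2-b^2-c^2+2abc$ is nonnegative, so
$$1-3m_2+2\tau\ge0.$$
Schur's inequality states that $\sum_{\rm cyc}A(A-B)(A-C)\ge0$ for all $A,B,C\ge0$. Apply it to $1-a,1-b,1-c$. The three summands have the same expectation, whence
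$$0\le\mathbb E\big[(1-a)(a^2-ab-ac+bc)\big]=m_2-m_3-\tau.$$
Adding twice this inequality to the previous one gives $1-m_2-2m_3\ge0$. Since $m_1=0$, this is the claim. ∎

**Lemma A.3.** *Let $\lambda=\frac{8\pi}{27}-\frac4{3\sqrt3}=0.1610\ldots$ For all $t\in[-1,1]$,*
$$\arccos t\ge\frac{4\pi}9(1-t)+\lambda(1+2t)(1-t^2),$$
*with equality exactly at $t=-1/2$ and $t=1$.*

*Proof.* Let $g$ be the left side minus the right side. Then $g(1)=g(-1/2)=0$, and
$$g'(-1/2)=-\frac2{\sqrt3}+\frac{4\pi}9-\frac32\lambda=0,\qquad g''(t)=-\frac t{(1-t^2)^{3/2}}+2\lambda+12\lambda t.$$
For $s\in[0,1)$, the bounds $(1-s^2)^{-3/2}\ge1+\frac32s^2$ and $0.16<\lambda<1/6$ give
$$g''(-s)>\tfrac32s^3+0.32-s.$$
The right side is nonnegative, because the arithmetic-geometric mean inequality yields
$$\tfrac32s^3+0.16+0.16\ge3\,(0.0384)^{1/3}s=(1.0368)^{1/3}s.$$
On $[0,1)$, the function $g''$ is concave, since $t(1-t^2)^{-3/2}$ has nonnegative Taylor coefficients. It is positive at $0$ and tends to $-\infty$ at $1$. Hence there is $t_0\in(0,1)$ such that $g$ is strictly convex on $[-1,t_0]$ and concave on $[t_0,1]$.

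On the first interval, $g$ is positive except at its double zero $-1/2$. On the second, concavity and $g(t_0)>0=g(1)$ show that $g$ is positive except at $1$. ∎

### A.3. Multiscale Clusters

Upper bounds on the maximal depth must also hold at points inside a cluster of mass. We therefore use clusters that, seen from any point, act almost like a point mass of reduced weight.

Let $T$ be uniform on $[0,1]$, and let $U'$ be independent of $T$ and uniform on the sphere. For $N\ge1$, put $Y=e^{-N(1+T)}U'$ and $r_N=e^{-N}$. Denote by $\Lambda_a\in\mathcal C_d$ the law of $a+Y$. The function $\sigma(r)=\mathbb P(|Y_1|<r)$ is continuous, vanishes at $0$, and equals $1$ for $r\ge r_N$.

**Lemma A.4.** *There is a constant $C$, depending only on $d$, such that for all $a$ and $x$:*

*(a) $\mathbb E\big|f_{x,\Lambda_a}-\sigma(\|a-x\|)\,s_{a-x}\big|\le C/N$;*

*(b) $\mathbb E\big|f_{x,\Lambda_a}-s_{a-x}\big|\le Cr_N/\|a-x\|$ if $x\ne a$.*

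*Moreover, $x\mapsto f_{x,\Lambda_a}(u)$ is continuous for every unit vector $u$.*

*Proof.* For a unit vector $u$, the variable $\langle u,Y\rangle$ is symmetric and has the law of $Y_1$. Thus
$$f_{x,\Lambda_a}(u)=\sigma(|\langle u,a-x\rangle|)\,s_{a-x}(u).$$
This proves continuity, and also (a) when $x=a$. Now let $x\neq a$. The variable $\log|Y_1|=-N(1+T)+\log|U'_1|$ has a density bounded by $1/N$, so
$$0\le\sigma(\|a-x\|)-\sigma(|\langle u,a-x\rangle|)\le\frac1N\log\frac{\|a-x\|}{|\langle u,a-x\rangle|}.$$
Since $\mathbb E\log(1/|U_1|)<\infty$, (a) follows. The left side of (b) is at most $\mathbb P(|U_1|<r_N/\|a-x\|)$, and $\mathbb P(|U_1|<r)\le Cr$ for all $r>0$. ∎

### A.4. Two Gaussian Limit Results

**Lemma A.5.** *For each $d$, let $\mu_d$ be a distribution on $\mathbb S^{d-1}$ with mean zero and second moment matrix $I/d$. Then $\limsup_{d\to\infty}\sqrt d\;\mathbb E|f_{\mu_d}|\le2\kappa$.*

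*Proof.* We use the following case of Theorem 2.2 of Chatterjee (2009). Let $W$ be a bounded $C^2$ function with $\|\nabla W\|\le K_1$ and $\|\nabla^2W\|_{\rm op}\le K_2$. If $W(G)$ has mean zero and variance $v>0$, then its law is within $2\sqrt5K_1K_2/v$ of $\mathcal N(0,v)$ in total variation.

For a bounded odd function $\phi$, set
$$W_\phi=\sqrt d\int\phi(\langle G,z\rangle)\,\mu_d(dz).$$
This variable is centered, and $W_{\rm sign}=\sqrt d\,f_{\mu_d}$. Let $\phi_k$ be the coefficients of $\phi$ in the orthonormal Hermite basis, and let $t=\langle\theta,\theta'\rangle$ with $\theta,\theta'$ i.i.d. of law $\mu_d$. We have $\mathbb Et=0$, and $|\mathbb Et^k|\le\mathbb Et^2=1/d$ for $k\ge2$. Hence
$$\mathbb EW_\phi^2=d\sum_{k\text{ odd}}\phi_k^2\,\mathbb Et^k\le\sum_{k\ge3}\phi_k^2.$$
For $\phi=\operatorname{sign}$, the right side is $1-2/\pi$.

Fix $\eta>0$ and take $\phi(y)=\tanh(My)$, with $M$ so large that $\phi$ is within $\eta$ of $\operatorname{sign}$ in Gaussian $L^2$ norm. The last display, applied to $\phi-\operatorname{sign}$, gives $\mathbb E(W_\phi-W_{\rm sign})^2\le\eta^2$. So the variance $v_d$ of $W_\phi$ satisfies $\sqrt{v_d}\le\sqrt{1-2/\pi}+\eta$. Since $\int\langle z,y\rangle^2\mu_d(dz)=\|y\|^2/d$, we also have, as functions of $G$,
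$$\|\nabla W_\phi\|\le\|\phi'\|_\infty,\qquad\|\nabla^2W_\phi\|_{\rm op}\le\|\phi''\|_\infty/\sqrt d.$$

Consider any subsequence along which $v_d$ converges to some $v$. If $v>0$, Chatterjee's bound shows that $W_\phi$ converges in law to $\mathcal N(0,v)$. As the second moments are bounded, $\mathbb E|W_\phi|\to\sqrt{2v/\pi}$. The same limit holds trivially if $v=0$. Therefore
$$\limsup\mathbb E|W_{\rm sign}|\le\sqrt{2/\pi}\,\big(\sqrt{1-2/\pi}+\eta\big)+\eta,$$
and we let $\eta\to0$. ∎

**Lemma A.6.** *For $G$ standard Gaussian in $\mathbb R^n$, let*
$$b_n=\inf_{y\in\mathbb R^n}\mathbb E\Big|\frac1{\sqrt n}\sum_{i=1}^n\operatorname{sign}\big(G_i-\langle G,y\rangle\big)\Big|.$$
*Then $\liminf b_n\ge2\kappa$.*

*Proof.* We linearize near the median, as in Bahadur (1966). Put $c=\sqrt{2/\pi}$ and $R_n(t)=n^{-1/2}\sum_i\operatorname{sign}(G_i-t/\sqrt n)$. For fixed $t$, the mean of $R_n(t)-R_n(0)$ tends to $-ct$ and its variance tends to $0$. Since $R_n$ is nonincreasing, it follows that
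$$R_n(t)=R_n(0)-ct+o_{\mathbb P}(1)$$
uniformly on compact sets of values of $t$.

Let $y_n\in\mathbb R^n$ be arbitrary and $Z_n=\sqrt n\langle G,y_n\rangle$. We must show that $\liminf\mathbb E|R_n(Z_n)|\ge2\kappa$. Passing to subsequences, it suffices to treat two cases.

*Case 1: $\operatorname{Var}Z_n\to\infty$.* For each $M$, we have $|Z_n|>M$ with probability tending to one. On this event, monotonicity gives $|R_n(Z_n)|\ge cM-|R_n(0)|-o_{\mathbb P}(1)$. Since $R_n(0)$ is tight, $\mathbb E|R_n(Z_n)|\to\infty$.

*Case 2: $\operatorname{Var}Z_n$ is bounded.* Let $h(t)=\operatorname{sign}t-ct$ and $v=c(\mathbf 1/\sqrt n-\sqrt n\,y_n)$. Then $\|v\|$ is bounded, and we may assume that $\|v\|^2\to\ell$. The linearization gives
$$R_n(Z_n)=\sum_{i=1}^n\Big(\frac{h(G_i)}{\sqrt n}+v_iG_i\Big)+o_{\mathbb P}(1).$$
Here $\mathbb Eh(G_1)=\mathbb E[G_1h(G_1)]=0$ and $\mathbb Eh(G_1)^2=1-2/\pi$.

The set $J=\{i:|v_i|>n^{-1/4}\}$ has $O(\sqrt n)$ elements, so $\sum_{i\in J}h(G_i)/\sqrt n\to0$ in $L^2$. The sum of the terms with $i\notin J$ is asymptotically Gaussian by Lyapunov's theorem, because their third absolute moments add up to $O(n^{-1/4})$. It is independent of the Gaussian variable $\sum_{i\in J}v_iG_i$. Hence $R_n(Z_n)$ converges in law to $\mathcal N(0,1-2/\pi+\ell)$. Fatou's lemma gives $\liminf\mathbb E|R_n(Z_n)|\ge c\sqrt{1-2/\pi}=2\kappa$. ∎

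### A.5. Existence of HR Rules

We use the following result (Tyler, 1987; see also Dümbgen & Tyler, 2005). If $P$ has a density and $x\in\mathbb R^d$, then the equation $\mathbb E[\theta_{x,\Gamma}\theta_{x,\Gamma}^\top]=I/d$ has a positive definite solution $\Gamma$, unique up to a positive factor.

**Lemma A.7.** *An HR rule exists on $\mathcal C_d$.*

*Proof.* In each affine orbit of $\mathcal C_d$, choose a representative $P$ with mean $0$ and covariance $I$. The affine maps preserving $P$ form a group $\mathcal G$ of orthogonal matrices. Let $E$ be the subspace of points fixed by $\mathcal G$. For each $x$, let $A(x)=\Gamma^{-1/2}$, where $\Gamma$ is Tyler's solution normalized by $\|A(x)\|_{\rm op}=1$.

The map $A$ is continuous. Indeed, let $x_n\to x$ and let $A_0$ be a limit point of $A(x_n)$. Then $A_0\neq0$, so $A_0(X-x)\ne0$ almost surely. By dominated convergence, the unit vector $A_0(X-x)/\|A_0(X-x)\|$ has second moment matrix $I/d$. This forces $A_0$ to be invertible, and uniqueness gives $A_0=A(x)$.

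Consequently the vector field
$$F(x)=\mathbb E\big[(X-x)/\|A(x)(X-x)\|\big]$$
is continuous. For $x\in E$, uniqueness shows that $A(x)$ commutes with $\mathcal G$, and so $F(x)\in E$. Since $P$ has compact support, $\langle F(x),x\rangle<0$ when $\|x\|$ is large. Brouwer's theorem gives $m\in E$ with $F(m)=0$; if $E=\{0\}$, take $m=0$.

Thus $(m,\Gamma)$, with $\Gamma=A(m)^{-2}$, is a $\mathcal G$-invariant HR pair. By this invariance, $S(P_{BX+b})=B\Gamma B^\top$ is well defined on the orbit, and it is equivariant. Finally, $(Bm+b,B\Gamma B^\top)$ is an HR pair of $P_{BX+b}$, because $(B\Gamma B^\top)^{-1/2}B\Gamma^{1/2}$ is orthogonal. ∎

## B. Technical Proofs of the Main Results

### B.1. Proof of Theorem 3.2

Take expectations in Lemma A.3 with $t=\langle\theta,\theta'\rangle$. The inequality follows from $\mathbb Et=0$ and Lemma A.2.

If equality holds, then $t\in\{-1/2,1\}$ almost surely. By continuity, any two distinct points of the support of $\mu$ have inner product $-1/2$, so the support is finite. A support point $v$ of mass $w$ satisfies $0=\mathbb E\langle v,\theta\rangle=w-(1-w)/2$, whence $w=1/3$. So $\mu$ is uniform on three unit vectors with sum zero. Conversely, such a measure has mean angle $\frac23\cdot\frac{2\pi}3=\frac{4\pi}9$. ∎

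Combining Theorem 3.2 with (4), every centered distribution $\mu$ on the sphere satisfies
$$\mathbb Ef_\mu^2\le\frac19,\qquad\text{and hence}\qquad\mathbb E|f_\mu|\le\frac13.\tag{5}$$

### B.2. Proof of Theorem 3.1

**Assertion (i).** By (1) we may assume $\Gamma=I$. Write $p=P\{x\}$, $\rho=\rho_I(x)$ and $\mathbb E\theta_{x,I}=-re$, with $r\ge0$ and $\|e\|=1$. Let $\nu$ be the restriction to the sphere of the law of $\theta_{x,I}$; it has mass $1-p$. Put $q=\max(p,r)=p+\rho$. Then
$$\mu=\frac1{1+\rho}\Big(\nu+\frac{q+r}2\,\delta_e+\frac{q-r}2\,\delta_{-e}\Big)$$
is a centered probability measure, and $f_{x,P}=(1+\rho)f_\mu-rs_e$. By (5),
$$\mathbb E|f_{x,P}|\le\frac{1+\rho}3+r\le\frac{1+4\rho}3+p.$$
Lemma A.1(a) now gives $D_I(x,P)\ge(1-2\rho)/3$.

**Assertion (ii).** Let $a_1,a_2,a_3$ be the vertices of an equilateral triangle centered at $0$, and let $P_N=\frac13\sum_i\Lambda_{a_i}$. Fix $x$, and write $s_i=s_{a_i-x}$ and $\sigma_i=\sigma(\|a_i-x\|)$. We claim that, for $N$ large and independent of $x$,
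$$\mathbb E|\sigma_1s_1+\sigma_2s_2+\sigma_3s_3|\ge1.$$
If $x$ is at distance at least $r_N$ from all three vertices, the variable is almost surely a sum of three signs, and the claim is clear.

Otherwise, say $\|x-a_1\|<r_N$. For large $N$ we have $\sigma_2=\sigma_3=1$ and $q:=\mathbb P(s_2\ne s_3)\le1/2$, since $q$ is close to $1/3$ by (3). Distinguishing the events $s_2=s_3$ and $s_2\ne s_3$, we obtain
$$\mathbb E|\sigma_1s_1+s_2+s_3|\ge(1-q)(2-\sigma_1)+q\sigma_1=1+(1-\sigma_1)(1-2q)\ge1.$$
This proves the claim. By Lemmas A.4(a) and A.1(a), $\max_xD_I(x,P_N)\le1/3+C/(2N)$.

We may assume $\eta<1$. Choose $N$ large with $C/N\le\eta$, and let $\Sigma_N$ be the covariance of $P_N$. For $k$ large, the matrix $(2/\eta)\big(kI-(1-\eta/2)\Sigma_N\big)$ is positive definite, so it is the covariance of the uniform law $P'$ on some centered ellipsoid. The mixture $P=(1-\eta/2)P_N+(\eta/2)P'$ belongs to $\mathcal C_d$ and has covariance $kI$. Its IRW and AI-IRW depths therefore coincide. By Lemma A.1(b), they are at most $1/3+\eta$. ∎

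### B.3. Proof of Theorem 4.1

**Assertion (i).** Theorem 3.1 applied to $Q$ gives $D_\Gamma(m,Q)\ge1/3$, so $D_\Gamma(m,P)\ge1/3-\varepsilon$ by Lemma A.1(b). If $\|m-z\|>\sqrt KR$, Lemma A.1(c) gives the stated bound. Otherwise the bound is trivial.

**Assertion (ii).** If $\varepsilon<1/3$, choose $0<\delta<1/3-\varepsilon$ and $R$ large, and apply (i) with $\Gamma=I$. This shows that $\varepsilon^*(P)\ge1/3$.

For the converse, fix $\varepsilon\in(1/3,1/2)$. Put $w=(1-\varepsilon)/2$ and $\gamma=\varepsilon-w>0$, so that $1-2\varepsilon=w-\gamma=\varepsilon-2\gamma$. With $a_\pm=\pm e_2$, define
$$P=\tfrac12(\Lambda_{a_+}+\Lambda_{a_-}),\qquad Q_L=(1-\varepsilon)P+\varepsilon\delta_{Le_1},\qquad H(x)=\mathbb E\big|(1-\varepsilon)f_{x,P}+\varepsilon s_{e_1}\big|.$$
The function $H$ is continuous by Lemma A.4. As $L\to\infty$, formula (3) and Lemma A.1(a) show that
$$D_I(x,Q_L)\to\frac{1-H(x)}2\ \text{ uniformly on compact sets},\qquad D_I(Le_1/2,Q_L)\to\varepsilon.$$
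It is therefore enough to find $N$ such that $H(x)>1-2\varepsilon$ for all $x$, since the IRW medians of $Q_L$ then leave every compact set. Write $s_\pm=s_{a_\pm-x}$ and $\Delta=\min_\pm\|x-a_\pm\|$.

*Case 1: $\Delta\ge\sqrt{r_N}$.* The variable $|w(s_++s_-)+\varepsilon s_{e_1}|$ equals $1-2\varepsilon$ when $s_+=s_-=-s_{e_1}$. Otherwise it almost surely equals $\varepsilon$ or $1$. By (3), its mean is at least
$$1-2\varepsilon+\frac{2\gamma}\pi\max_\pm\angle(a_\pm-x,-e_1).$$
One of the vectors $a_\pm-x$ has a second coordinate of absolute value at least $1$, and both have norm at most $2+\Delta$. The sine of the corresponding angle, and hence the angle itself, is at least $1/(2+\Delta)$. Lemma A.4(b) then gives
$$H(x)-(1-2\varepsilon)\ge\frac{2\gamma}{\pi(2+\Delta)}-\frac{Cr_N}\Delta\ge\frac{2\gamma/\pi-C(r_N+2\sqrt{r_N})}{2+\Delta}.$$
The numerator does not depend on $x$ and is positive for large $N$.

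*Case 2: $\Delta<\sqrt{r_N}$.* By symmetry, assume $\Delta=\|x-a_+\|$. Let $\xi=ws_{-e_2}+\varepsilon s_{e_1}$. By Lemma A.4(a) and (3),
$$H(x)\ge\mathbb E|\xi+w\sigma(\Delta)s_+|-o(1)$$
as $N\to\infty$, uniformly over such $x$. The variable $|\xi|$ takes the values $\varepsilon+w$ and $\gamma$, each with probability $1/2$. The triangle inequality yields
$$\mathbb E|\xi+w\sigma(\Delta)s_+|\ge\tfrac12\big(\varepsilon+w-w\sigma(\Delta)\big)+\tfrac12\big(w\sigma(\Delta)-\gamma\big)=w.$$
Since $w=1-2\varepsilon+\gamma$, we again have $H(x)>1-2\varepsilon$ for large $N$.

Thus $\varepsilon^*(P)\le\varepsilon$, and only mixtures were used. Letting $\varepsilon\downarrow1/3$ completes the proof. ∎

### B.4. Proof of Theorem 5.1

**Assertion (i).** Let $\mu$ be the law of $\theta_{m,\Gamma}$. By (1) and Lemma A.1(a),
$$D_\Gamma(m,P)=\tfrac12\big(1-\mathbb E|f_\mu|\big).$$
The second bound follows from Lemma A.5. It is uniform because the sequence $\mu_d$ in that lemma is arbitrary.

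For the first bound, let $q$ be the polynomial of degree at most two that agrees with $\arcsin$ at $1$, and to first order at $-1/d$. For $t$ different from these nodes, the Hermite remainder formula gives
$$\arcsin t-q(t)=\tfrac16\arcsin'''(\zeta)\,(t+1/d)^2(t-1)$$
for some $\zeta\in(-1,1)$. As $\arcsin'''(\zeta)=(1+2\zeta^2)(1-\zeta^2)^{-5/2}>0$, we have $\arcsin\le q$ on $[-1,1]$.

By (2), the variable $t=\langle\theta,\theta'\rangle$ satisfies $\mathbb Et=0$ and $\mathbb Et^2=1/d$. These are also the first two moments of $\frac1{d+1}\delta_1+\frac d{d+1}\delta_{-1/d}$. Therefore (4) gives
$$\mathbb Ef_\mu^2\le\frac2\pi\,\mathbb Eq(t)=\frac{1-\frac{2d}\pi\arcsin\frac1d}{d+1}\le\frac{1-2/\pi}{d+1}.$$
The Cauchy–Schwarz inequality concludes.

**Assertion (ii).** Let $n=d+1$, and identify $\mathbb R^d$ with the hyperplane $\mathbf 1^\perp\subset\mathbb R^n$. Put $a_i=e_i-\mathbf 1/n$ and $P_N=\frac1n\sum_{i=1}^n\Lambda_{a_i}\in\mathcal C_d$. This distribution is invariant under permutations of the coordinates.

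Let $S$ be any scatter rule. For each permutation $g$, the matrix $gS(P_N)g^\top$ is a multiple of $S(P_N)$, and comparing traces shows that the two are equal. The permutations act irreducibly on $\mathbf 1^\perp$, so $S(P_N)$ is a multiple of $I$. Hence $D_{S(P_N)}=D_I$.

Any $x$ is within $r_N$ of at most one vertex. By Lemma A.4(a),
$$\mathbb E|f_{x,P_N}|\ge\mathbb E\Big|\frac1n\sum_{i=1}^ns_{a_i-x}\Big|-\frac1n-\frac CN.$$
Generate the random direction by projecting a standard Gaussian vector $G$ of $\mathbb R^n$ onto $\mathbf 1^\perp$. Then $s_{a_i-x}=\operatorname{sign}(G_i-\langle G,x+\mathbf 1/n\rangle)$, so the expectation on the right is at least $b_n/\sqrt n$ for every $x$. Applying Lemma A.1(a) and letting $N\to\infty$ with $d$ fixed, we obtain
$$\alpha_d(S)\le\frac12-\frac{b_n}{2\sqrt n}+\frac1{2n}.$$
Lemma A.6 proves (ii). The final statement of the theorem follows from (i), (ii) and Lemma A.7. ∎
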